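# A Short Proof of the Hierarchy of Hidden, Pairwise and Triplet Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise and Triplet Markov Models are strictly more general than Hidden Markov Models, and they still admit particle filters when their laws have densities. This theorem is due to Desbouvries and Pieczynski. Its technical core is a necessary condition for the hidden process of a zero-mean Gaussian pairwise model with scalar observations to be Markovian. In this paper we obtain that condition by writing two state equations for the same variable and subtracting them. No covariance is computed and no matrix is inverted. Under the same assumptions, singular laws included, the argument yields a condition which is both necessary and sufficient. It also applies to zero-mean Gaussian triplet models with a scalar auxiliary process. Three scalar examples and one factorization give the rest of the theorem.

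## 1 Introduction

Let $x=\{x_n\}_{n\in\mathbb N}$ be a hidden process in $\mathbb R^m$ and $y=\{y_n\}_{n\in\mathbb N}$ an observed process in $\mathbb R^q$. Filtering means updating the law of $x_n$ given $y_{0:n}=(y_0,\dots,y_n)$ as $n$ grows. In a Hidden Markov Model (HMM), this is done exactly by the Kalman filter in the linear Gaussian case (Kalman 1960), and approximately by particle filters in other cases (Gordon et al. 1993; Doucet et al. 2000).

A Pairwise Markov Model (PMM) only requires $(x,y)$ to be a Markov chain (MC) (Pieczynski 2003). A Triplet Markov Model (TMM) only requires this after an auxiliary process has been added. Desbouvries and Pieczynski (n.d.), hereafter DP, state that each of these steps strictly enlarges the class of models, and that particle filtering remains possible. Their argument rests on their Proposition 2: *if a zero-mean Gaussian PMM with $q=1$ has a Markovian hidden process, then for each $n$, given $x_{n+1}$, the observation $y_n$ is independent of $x_{n+2}$ or independent of $x_n$.* They prove it by inverting blocks of a partitioned covariance matrix.

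That proposition is a vector form of the *weak transitivity* of Gaussian laws (Pearl 1988; Studený 2005, Corollary 2.5; Lněnička and Matúš 2007). The shortest earlier proof we know of uses the recursion formula for conditional covariances (see Wermuth 2015, equation (6)). We avoid these formulas. If $z=(x,y)$ and $x$ are both Markovian, then $x_{n+2}$ obeys two state equations. Either $y_n$ is absent from the first one, or their difference can be solved for $y_n$. These two cases are the two alternatives of the proposition. Comparing a regression with a shorter one is a classical idea, which underlies the relation of Cochran (1938) between regression coefficients. Here we compare the random variables themselves, so that conditional independence can be read off directly.

Section 2 fixes notation and proves the two standard facts we need. Section 3 defines PMM and recalls their filter. Section 4 contains the new proof and separates HMM from PMM, and section 5 treats TMM. No result of DP is assumed.

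## 2 Classical Hidden Markov Models

The classical model is

$$x_{n+1}=g_n(x_n,u_n),\qquad y_n=h_n(x_n,v_n),\tag{1}$$

where $x_0$ and all the $u_n$, $v_n$ are mutually independent. In this model $x$ is a MC, and

$$p(y_{0:n}|x_{0:n})=\prod_{i=0}^n p(y_i|x_i).\tag{2}$$

Throughout, $p(\cdot|\cdot)$ denotes a conditional law, or its density when there is one. Thus $p(V|C,D)=p(V|C)$ means that $V$ and $D$ are independent given $C$. Gaussian laws may be singular. The only special property of them that we use is that uncorrelated, jointly Gaussian vectors are independent.

We shall pass between state equations and conditional independence by means of two standard facts.

**Fact A.** *If $V=\phi(C)+e$ with $e$ independent of $(C,D)$, then $p(V|C,D)=p(V|C)$.*

Indeed, given $(C,D)$, the law of $V$ is that of $e$ shifted by $\phi(C)$.

**Fact B.** *A zero-mean Gaussian MC $\xi$ satisfies a linear state equation*

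$$\xi_{n+1}=F_n\xi_n+e_n,\qquad e_n\text{ uncorrelated with }\xi_{0:n}.\tag{3}$$

Indeed, let $F_n\xi_n$ be the componentwise orthogonal projection of $\xi_{n+1}$ on the span of the components of $\xi_n$. The residual $e_n$ is uncorrelated with $\xi_n$, hence independent of it. So $F_n\xi_n=E(\xi_{n+1}|\xi_n)=E(\xi_{n+1}|\xi_{0:n})$, that is, $E(e_n|\xi_{0:n})=0$.

## 3 Pairwise Markov Models

Put $z_0=x_0$ and $z_n=(x_n,y_{n-1})$ for $n\ge1$. As in DP, we call $(x,y)$

- a PMM if $z$ is a MC;
- an HMM if both $z$ and $x$ are MC;
- an HMM with independent noise (HMM-IN) if it is an HMM satisfying (2).

Model (1) is an HMM-IN.

In this section only, assume that the finite-dimensional laws of the PMM have densities. Write

$$\alpha_n=p(x_n|x_{n-1},y_{n-1},y_{n-2}),\qquad \beta_n=p(y_n|x_n,y_{n-1}),$$

where variables with a negative index are omitted and $\alpha_0=p(x_0)$. Then (see Appendix A)

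$$p(x_{0:n},y_{0:n})=\prod_{k=0}^n\alpha_k\beta_k.\tag{4}$$

Integrating out $x_{0:n-1}$ gives the exact filter

$$p(x_n|y_{0:n})=\frac{\beta_n\int\alpha_n\,p(x_{n-1}|y_{0:n-1})\,dx_{n-1}}{p(y_n|y_{0:n-1})},\qquad n\ge 1.\tag{5}$$

Sequential importance sampling applied to (4) gives the algorithm of DP. Choose importance densities $\pi_n(x_n|x_{0:n-1},y_{0:n})$ which are positive wherever $\alpha_n\beta_n$ is.

**Particle filter for PMM.** Start from $w_{-1}^{(i)}=1$. At time $n$, independently for $i=1,\dots,N$, draw $x_n^{(i)}$ from $\pi_n(\cdot|x_{0:n-1}^{(i)},y_{0:n})$ and set

$$w_n^{(i)}=w_{n-1}^{(i)}\,\frac{\alpha_n\beta_n}{\pi_n}\bigg|_{x_{0:n}=x_{0:n}^{(i)}}.\tag{6}$$

The particles $x_n^{(i)}$, with these weights normalized, approximate $p(x_n|y_{0:n})$ consistently as $N\to\infty$ (see Appendix A).

## 4 Pairwise versus Hidden Markov Models

### 4.1 When is the hidden process Markovian?

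For $n\ge0$, consider the two conditions

$$p(y_n|x_{n+1},x_{n+2})=p(y_n|x_{n+1}),\tag{7}$$

$$p(y_n|x_{0:n+1})=p(y_n|x_{n+1}).\tag{8}$$

Condition (8) implies the one-step condition used by DP,

$$p(y_n|x_n,x_{n+1})=p(y_n|x_{n+1}).\tag{9}$$

We start with sufficiency, which needs no assumption on the law or on $q$. It is not used in the proof of necessity. The two cases parallel classical criteria for a function of a MC to be Markovian (Kemeny and Snell 1960; Rogers and Pitman 1981).

**Proposition 1** *Let $z$ be a MC. If for each $n$ either (7) or (8) holds, then $x$ is a MC.*

**Proof.** Since $z$ is a MC,

$$p(x_{n+2}|x_{0:n+1})=\int p(x_{n+2}|x_{n+1},y_n)\;p(dy_n|x_{0:n+1}).$$

Under (7) the integrand is free of $y_n$, and under (8) the measure is free of $x_{0:n}$. In both cases the result depends on $x_{0:n+1}$ only through $x_{n+1}$. ∎

We now come to the main point. Since (8) implies (9), the next statement contains Proposition 2 of DP.

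**Proposition 2** *Let $z$ be a zero-mean Gaussian MC, with $q=1$. If $x$ is a MC, then for each $n$ either (7) or (8) holds.*

**Proof.** Fact B, applied first to $z$ and then to $x$, gives two expressions for $x_{n+2}$:

$$x_{n+2}=A\,x_{n+1}+b\,y_n+u,\qquad u\text{ uncorrelated with }(x_{0:n+1},y_n),\tag{10}$$

$$x_{n+2}=A'x_{n+1}+u',\qquad u'\text{ uncorrelated with }x_{0:n+1}.\tag{11}$$

Here $b\in\mathbb R^m$, and all the variables are jointly Gaussian.

If $b=0$, then (10) and Fact A show that $x_{n+2}$ and $y_n$ are independent given $x_{n+1}$. This is (7).

Otherwise some $b_i$ is nonzero. Subtracting the $i$-th rows of (10) and (11), we get

$$y_n=\frac{[(A'-A)x_{n+1}]_i}{b_i}+\frac{u'_i-u_i}{b_i}.\tag{12}$$

The last term is uncorrelated with $x_{0:n+1}$, hence independent of it. Fact A gives (8). ∎

So a zero-mean Gaussian PMM with $q=1$ is an HMM if and only if (7) or (8) holds for each $n$.

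**Remarks.**

- The covariance proof starts from the identity
$$\operatorname{Cov}(x_{n+2},x_n|x_{n+1},y_n)=\operatorname{Cov}(x_{n+2},x_n|x_{n+1})-\frac{\operatorname{Cov}(x_{n+2},y_n|x_{n+1})\operatorname{Cov}(y_n,x_n|x_{n+1})}{\operatorname{Var}(y_n|x_{n+1})},$$
and ends with a vanishing outer product. It needs the formula for Gaussian conditional covariances, the block inversion or iterated conditioning that yields this identity, and a separate word when the denominator vanishes. The proof above needs none of these. It also tells which alternative holds, and (12) exhibits the observation equation behind (8).

- For $q>1$, the vector $b$ becomes an $m\times q$ matrix $B$. The same subtraction gives $By_n=(A'-A)x_{n+1}+(u'-u)$. So if a zero-mean Gaussian PMM is an HMM, then $By_n$ is independent of $x_{0:n}$ given $x_{n+1}$, whatever $q$ is.

- Proposition 1 contains the sufficient condition of DP, namely (7) for all $n$ or (9) for all $n$. To see this, suppose that (9) always holds. At $n=0$ it coincides with (8). If (8) holds at $n-1$, then $p(z_{n+1}|x_{0:n})=\int p(z_{n+1}|x_n,y_{n-1})\,p(dy_{n-1}|x_n)$ depends on $x_n$ alone. Hence $p(y_n|x_{0:n+1})=p(y_n|x_n,x_{n+1})$, and (9) gives (8) at $n$.

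### 4.2 Separating HMM-IN, HMM and PMM

By definition, an HMM-IN is an HMM and an HMM is a PMM. Strictness can be checked directly, without Propositions 1 and 2. Let $x_0$ and all the $u_n$, $v_n$ be independent $\mathcal N(0,1)$ variables, and put $y_{-1}=0$. In both examples below, $z_{n+1}$ is a function of $z_n$ and $(u_n,v_n)$, so $z$ is a MC.

- *An HMM which is not an HMM-IN.* Take
$$x_{n+1}=u_n,\qquad y_n=x_n+y_{n-1}+v_n.$$
The $x_n$ are independent, so $x$ is a MC. Given $x_{0:1}$, the variables $y_0=x_0+v_0$ and $y_1=x_0+x_1+v_0+v_1$ have covariance $1$. So (2) fails.

- *A PMM which is not an HMM.* Take
$$x_{n+1}=y_{n-1}+u_n,\qquad y_n=x_n+v_n.$$
Then $x_1=u_0$ and $x_2=x_0+v_0+u_1$. Hence $E(x_2|x_0,x_1)=x_0$, whereas $E(x_2|x_1)=0$. So $x$ is not a MC.

**Remark.** The first example replaces that of DP, which prescribes a tridiagonal conditional covariance $(\sigma_{i,j})$ for $y$ with $\sigma_{i,i+1}\neq0$. That choice conflicts with their Proposition 3, by which $y$ is Markovian given $x$, since a scalar Gaussian MC has $\sigma_{0,2}\sigma_{1,1}=\sigma_{0,1}\sigma_{1,2}$.

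## 5 Triplet Markov Models

We call $(x,y)$ a TMM if there is a process $r$ such that $t_n=(z_n,r_n)$ is a MC. Every PMM is a TMM: take the $r_n$ i.i.d. and independent of $(x,y)$.

In a TMM, $((x,r),y)$ is a PMM. When its laws have densities, (5) and (6) therefore apply with $(x_n,r_n)$ in place of $x_n$. Discarding the $r$-coordinate of each particle gives a particle filter for $x$.

The subtraction argument also gives Proposition 4 of DP, with the whole past $z_{0:n-1}$ in place of $z_{n-1}$.

**Proposition 3** *Let $t$ be a zero-mean Gaussian MC with $r_n\in\mathbb R$. If $z$ is a MC, then for each $n$ either $p(r_n|z_n,z_{n+1})=p(r_n|z_n)$ or $p(r_n|z_{0:n})=p(r_n|z_n)$.*

**Proof.** Fact B, applied to $t$ and to $z$, gives

$$z_{n+1}=Az_n+b\,r_n+u=A'z_n+u',$$

with $u$ uncorrelated with $(z_{0:n},r_n)$ and $u'$ uncorrelated with $z_{0:n}$. If $b=0$, Fact A gives the first alternative. If $b_i\ne0$, then $b_ir_n=[(A'-A)z_n]_i+(u'_i-u_i)$, and Fact A gives the second. ∎

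Finally, here is *a TMM which is not a PMM*. Let $x_0$, $r_0$ and all the $u_n$, $s_n$, $v_n$ be independent $\mathcal N(0,1)$ variables, and take

$$x_{n+1}=r_n+u_n,\qquad r_{n+1}=x_n+s_n,\qquad y_n=x_n+v_n.$$

Then $t$ is a MC, with $z_1=(r_0+u_0,\;x_0+v_0)$ and $x_2=x_0+s_0+u_1$. Hence $E(x_2|z_0,z_1)=x_0$, whereas $E(x_2|z_1)=(x_0+v_0)/2$. So $z$ is not a MC.

## 6 Concluding remarks

Write [HMM-IN], [HMM], [PMM] and [TMM] for the four classes of laws of $(x,y)$. We have recovered the theorem of DP:

- [HMM-IN] $\subsetneq$ [HMM] $\subsetneq$ [PMM] $\subsetneq$ [TMM], each inclusion being strict already for scalar Gaussian models;
- the exact filter and the particle filter extend to all PMM and TMM whose laws have densities.

The Gaussian necessary conditions of DP, for a scalar observation or a scalar auxiliary process, both follow from subtracting two state equations.

## A Proof of equation (4) and consistency of (6)

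By the Markov property of $z$ and the chain rule,

$$p(z_{k+1}|z_{0:k})=p(x_{k+1},y_k|x_k,y_{k-1})=\beta_k\,\alpha_{k+1}.$$

Hence $p(z_{0:n+1})=\alpha_0\prod_{k=0}^n\beta_k\alpha_{k+1}$. Only $\alpha_{n+1}$ involves $x_{n+1}$, and it integrates to $1$ in that variable. This proves (4).

Now fix $y_{0:n}$ with $0<p(y_{0:n})<\infty$. The paths $x_{0:n}^{(i)}$ are i.i.d. with density $\prod_{k\le n}\pi_k$. By (4) and (6), $w_n^{(i)}$ is the ratio of $p(x_{0:n}^{(i)},y_{0:n})$ to this density. For bounded measurable $\phi$, the strong law of large numbers gives

$$\frac1N\sum_{i=1}^N w_n^{(i)}\phi(x_n^{(i)})\longrightarrow p(y_{0:n})\,E(\phi(x_n)|y_{0:n})\quad\text{a.s.}$$

Dividing by the same limit for $\phi=1$ proves consistency.
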